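\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sf}{S^{\mathsf{f}}}
\newcommand{\Sr}{S^{\mathsf{r}}}

\title{Short proofs of the performance guarantees of forward and reverse
greedy algorithms on a matroid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter concerns greedy minimization of an increasing set function over
the bases of a matroid. Karaca, Tihanyi and Kamgarpour bounded the performance
of the forward and the reverse greedy algorithms in terms of the submodularity
ratio and the curvature. We prove each of their two guarantees, at full
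strength, from one application of the augmentation axiom and one chain of
inequalities. The proofs require no pairing of the greedy and the optimal
elements, no exchange lemma, and no matroid duality. Separately, we show that
neither constant can be improved.
\end{abstract}

\section{Introduction}

Placing actuators in a network and allocating tasks to robots both lead to the
minimization of an increasing set function over the bases of a
matroid~\cite{guo,ktk}. In these applications the objective is typically
neither submodular nor supermodular. Its distance from the two properties is
measured by the submodularity ratio $\gamma$ and the curvature $\alpha$.
Karaca, Tihanyi and Kamgarpour~\cite{ktk} established two main theorems in
terms of these parameters, one for each of the natural greedy algorithms.

For the forward greedy algorithm, \cite[Theorem~1]{ktk} gives the factor
$1/[\gamma(1-\alpha)]$. Its proof rests on an ordering lemma, going back to
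Conforti and Cornu\'ejols~\cite{cc}, which pairs the elements of an optimal
base with the greedy steps. The closest earlier result, due to Sviridenko,
Vondr\'ak and Ward~\cite[Theorem~8.2]{svw}, is also proved by pairing two
bases. Our first goal is a proof without such a pairing.

For the reverse greedy algorithm, \cite[Theorem~2]{ktk} gives the factor
$(1-\alpha)/[1+(1-\gamma)(1-\alpha)]$. Its proof passes to a maximization
problem on the dual matroid, applies a second ordering lemma, and estimates the
value of the union of two solutions from both sides. In the maximization
setting, Sakaue~\cite{sakaue} obtains the factor $1/2$ by a shorter route: an
exchange lemma turns an optimal base into the greedy base one swap at a time.
Our second goal is a proof of the two-parameter guarantee that works on the
given matroid and needs neither lemma.

Our contribution is a proof of each guarantee by the same device. To iteration
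$t$ we attach the optimal value of a subproblem, and we compare the change in
this value with the greedy step. The subproblem is restricted to sets of size
$t$ in Theorem~\ref{thm:fwd}, and to the elements not yet removed in
Theorem~\ref{thm:rev}. Each iteration is then analyzed on its own, with no
record of which optimal elements have been used. The device has precedents. For
modular objectives, it is classical that every greedy iterate is optimal for
its size, see~\cite{edmonds}. Lehmann, Lehmann and Nisan~\cite{lln} analyze
greedy allocation in auctions through the optimum of the residual problem. The
swap estimate in our second proof is a two-parameter form of the one
in~\cite{sakaue}.

Section~\ref{sec:prelim} fixes the notation and the problem.
Section~\ref{sec:greedy} contains the two proofs, which use no outside result.
Section~\ref{sec:compar} compares them with the earlier proofs, and
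Section~\ref{sec:tight} shows that the guarantees are tight.

\section{Preliminaries}\label{sec:prelim}

\subsection{Properties of set functions and matroids}

Throughout, $V$ is a finite set and $f:2^V\to\R$. We do not assume
$f(\emptyset)=0$, and we write $j$ for $\{j\}$.

\begin{definition}
The \emph{discrete derivatives} of $f$ are the numbers
$\rho_j(S)=f(S\cup j)-f(S)$. We call $f$ \emph{increasing} if all of them are
nonnegative.
\end{definition}

\begin{definition}
For an increasing $f$, the \emph{submodularity ratio} is the largest
$\gamma\in[0,1]$, and the \emph{curvature} is the smallest $\alpha\in[0,1]$,
such that
\begin{align}
\gamma\,\rho_j(R)&\le\rho_j(S),\label{eq:gamma}\\
(1-\alpha)\,\rho_j(S)&\le\rho_j(R),\label{eq:alpha}
\end{align}
whenever $j\in V$ and $S\subseteq R\subseteq V\setminus j$.
\end{definition}

The proofs use only these inequalities, and not the extremality of $\gamma$
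and $\alpha$.

\begin{definition}
A \emph{matroid} $(V,\F)$ is a nonempty family $\F$ of subsets of $V$ that is
closed under taking subsets and obeys the \emph{augmentation axiom}: if
$S,T\in\F$ and $|S|<|T|$, then $S\cup j\in\F$ for some $j\in T\setminus S$. The
members of $\F$ of maximum size are its \emph{bases}.
\end{definition}

\subsection{Problem formulation}

Let $f$ be increasing and satisfy \eqref{eq:gamma} and \eqref{eq:alpha}, and
let $(V,\F)$ be a matroid whose bases have size $N$. We consider
\begin{equation}\label{eq:problem}
\min\ f(S)\quad\text{s.t.}\quad S\in\F,\ |S|=N,
\end{equation}
and we denote a minimizer by $S^*$. A matroid with larger bases is covered by
discarding its members of size greater than $N$, which preserves the axioms.

\section{Greedy algorithms}\label{sec:greedy}

In both algorithms, ties are broken arbitrarily. We state the guarantees with
the denominators of~\cite{ktk} cleared, so that they remain meaningful when a
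denominator vanishes.

\subsection{Forward greedy algorithm and its performance guarantee}

Algorithm~\ref{alg:fwd} repeatedly adds the cheapest element that keeps the
current set in $\F$. A candidate always exists by augmentation from a base, and
the output $\Sf$ is a base.

\begin{algorithm}[ht]
\caption{Forward Greedy Algorithm}\label{alg:fwd}
\begin{algorithmic}[1]
\State $S^0\gets\emptyset$
\For{$t=1,\ldots,N$}
\State among $j\notin S^{t-1}$ with $S^{t-1}\cup j\in\F$, let $s_t$ minimize
$\rho_j(S^{t-1})$
\State $S^t\gets S^{t-1}\cup s_t$
\EndFor
\State \Return $\Sf=S^N$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~1]{ktk}}]\label{thm:fwd}
For problem~\eqref{eq:problem}, the output of Algorithm~\ref{alg:fwd} satisfies
\[
\gamma(1-\alpha)\,\bigl[f(\Sf)-f(\emptyset)\bigr]\le f(S^*)-f(\emptyset).
\]
\end{theorem}

\begin{proof}
Let $u_t=\min\{f(T): T\in\F,\ |T|=t\}$, so that $u_0=f(\emptyset)$ and
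$u_N=f(S^*)$. Fix $t\ge1$ and let $T$ attain $u_t$. By augmentation, some
$j\in T\setminus S^{t-1}$ is a candidate at iteration $t$. Using, in turn,
$u_{t-1}\le f(T\setminus j)$, \eqref{eq:alpha}, \eqref{eq:gamma} and the greedy
rule, we get
\begin{equation}\label{eq:fwd}
\begin{split}
u_t-u_{t-1}&\ge\rho_j(T\setminus j)\ge(1-\alpha)\,\rho_j(\emptyset)
\ge\gamma(1-\alpha)\,\rho_j(S^{t-1})\\
&\ge\gamma(1-\alpha)\,\bigl[f(S^t)-f(S^{t-1})\bigr].
\end{split}
\end{equation}
Summing over $t$ proves the theorem.
\end{proof}

The factor $1/(1-c)$ of~\cite[Theorem~8.2]{svw} assumes that
$\rho_j(R)\ge(1-c)\rho_j(S)$ for all $S,R\subseteq V\setminus j$. The same
proof yields it, by passing directly from $T\setminus j$ to $S^{t-1}$
in~\eqref{eq:fwd}. Since \eqref{eq:fwd} evaluates $f$ only on members of $\F$,
we also recover the refinement in~\cite[Corollary~1]{ktk}.

\begin{corollary}
Theorem~\ref{thm:fwd} holds for any $\gamma,\alpha\in[0,1]$ such that
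$\gamma\rho_j(S)\le\rho_j(\emptyset)$ and
$(1-\alpha)\rho_j(\emptyset)\le\rho_j(S)$ whenever $j\notin S$ and
$S\cup j\in\F$.
\end{corollary}

\subsection{Reverse greedy algorithm and its performance guarantee}

Algorithm~\ref{alg:rev} starts from $V$ and repeatedly removes the element that
saves the most, provided that a base survives.\footnote{The algorithms
of~\cite{ktk} also store the rejected elements. This does not affect the
iterates, because a rejected element never becomes a candidate again. The test
in Line~5 of Algorithm~2 in the arXiv version is printed without its negation.
We follow the accompanying text and the equivalent Algorithm~3 there.} Each
$X^{t-1}$ properly contains a base, so a candidate always exists. The output
$\Sr$ is a base, and it is contained in every $X^t$.

\begin{algorithm}[ht]
\caption{Reverse Greedy Algorithm}\label{alg:rev}
\begin{algorithmic}[1]
\State $X^0\gets V$
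\For{$t=1,\ldots,|V|-N$}
\State among $j\in X^{t-1}$ such that $X^{t-1}\setminus j$ contains a base, let
$r_t$ maximize $\rho_j(X^{t-1}\setminus j)$
\State $X^t\gets X^{t-1}\setminus r_t$ and $\delta_t\gets f(X^{t-1})-f(X^t)$
\EndFor
\State \Return $\Sr=X^{|V|-N}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~2]{ktk}}]\label{thm:rev}
For problem~\eqref{eq:problem}, the output of Algorithm~\ref{alg:rev} satisfies
\[
f(V)-f(\Sr)\ge\frac{1-\alpha}{1+(1-\gamma)(1-\alpha)}\,\bigl[f(V)-f(S^*)\bigr].
\]
\end{theorem}

\begin{proof}
The case $\alpha=1$ is just monotonicity, so let $\alpha<1$ and
$\kappa=\frac1{1-\alpha}-\gamma\ge0$. Let
$v_t=\min\{f(M): M\subseteq X^t \text{ is a base}\}$, so that $v_0=f(S^*)$ and
$v_{|V|-N}=f(\Sr)$. We claim that $v_t-v_{t-1}\le\kappa\delta_t$.

Let $M$ attain $v_{t-1}$. If $r_t\notin M$, then $v_t=v_{t-1}$. Otherwise,
augment $C=M\setminus r_t$ from $\Sr$ to a base $C\cup j\subseteq X^t$. Since
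$j\notin C\cup r_t=M$, the set $X^{t-1}\setminus j$ contains $M$, so $j$ is a
candidate at iteration $t$. Using, in turn, $v_t\le f(C\cup j)$, then
\eqref{eq:alpha} and \eqref{eq:gamma}, and then the greedy rule, we get
\begin{equation}\label{eq:rev}
v_t-v_{t-1}\le\rho_j(C)-\rho_{r_t}(C)
\le\frac{\rho_j(X^{t-1}\setminus j)}{1-\alpha}-\gamma\,\rho_{r_t}(X^t)
\le\kappa\delta_t .
\end{equation}
Summing the claim over $t$ gives $f(\Sr)-f(S^*)\le\kappa\,[f(V)-f(\Sr)]$, that
is, $f(V)-f(S^*)\le(1+\kappa)\,[f(V)-f(\Sr)]$. The constant in the theorem is
$1/(1+\kappa)$.
\end{proof}

In the equivalent maximization form, the case $\alpha=0$ is due to Conforti and
Cornu\'ejols~\cite{cc}, and the case $\gamma=0$ appears in Gong et
al.~\cite{gong}. Both extend the factor $1/2$ of Fisher, Nemhauser and
Wolsey~\cite{fnw}. Bai and Bilmes~\cite[Theorem~3.10]{bb} obtained a constant
of the same two-parameter form for the sum of a submodular and a supermodular
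function.

In \eqref{eq:rev}, the inequalities \eqref{eq:gamma} and \eqref{eq:alpha} are
needed only when $S$ is a base minus one element and $R$ is an iterate minus
one element. Hence the parameters may be computed after the run from these
pairs alone. The ex-post parameters of~\cite[Corollary~2]{ktk} involve
different pairs, and we do not claim to recover that variant.

\section{Comparison of the proofs}\label{sec:compar}

For Theorem~\ref{thm:fwd}, the proof in~\cite{ktk} first orders $S^*$ by a
backward induction, keeping the elements shared with $\Sf$ in their greedy
positions. It then splits the sums into shared and unshared elements. The
shortest earlier route we know goes through~\cite[Theorem~8.2]{svw}, which
implies Theorem~\ref{thm:fwd} because \eqref{eq:gamma} and \eqref{eq:alpha}
give $\rho_j(R)\ge(1-\alpha)\rho_j(\emptyset)\ge\gamma(1-\alpha)\rho_j(S)$ for
all $S,R\subseteq V\setminus j$. That route still needs a suitable bijection
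between two bases. In \eqref{eq:fwd}, the set $T$ is chosen afresh for each
$t$, and it does not matter if the same $j$ is used twice. Thus no bijection
has to be built.

For Theorem~\ref{thm:rev}, the proof in~\cite{ktk} uses the theorem that the
dual of a matroid is a matroid, a proposition transferring $\gamma$ and
$\alpha$ to the complemented objective, a reformulated algorithm, an ordering
lemma, and two estimates for a union. None of these is needed above.

The simplest related argument we know is that of
Sakaue~\cite[Section~3.2]{sakaue}, which is written for $k$-submodular
maximization. Guarantees in that setting under bounded curvature or relaxed
submodularity are given in~\cite{mo}. Sakaue proves an exchange lemma by
repeated augmentation, uses it to construct a sequence of bases containing the
greedy iterates, and bounds the loss in each swap. Only the last step has a
counterpart here, namely~\eqref{eq:rev}. The minimum $v_t$ replaces the
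sequence and its invariants. The exchange lemma disappears because we stay on
the given matroid: a removal leaves a base short of at most one element, and
the augmentation axiom supplies that element directly.

\section{Tightness of the performance guarantees}\label{sec:tight}

The search for tight instances is left as future work in~\cite{ktk}. One family
settles it for both algorithms. This family adds a second parameter to the idea
of geometric weights on a partition matroid, which is used for submodular
maximization in~\cite{cc}. The proofs above do not depend on this section.

\begin{proposition}
Fix $\gamma\in(0,1]$ and $\alpha\in[0,1)$. Over all instances satisfying
\eqref{eq:gamma} and \eqref{eq:alpha}, and all ways of breaking ties, the
constants in Theorems~\ref{thm:fwd} and~\ref{thm:rev} are best possible.
\end{proposition}

\begin{proof}
Let $V$ be the disjoint union of sets $A_0,B_0,\ldots,A_L,B_L$ of size $m$. Let
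$\F$ consist of the sets with at most $m$ elements in each $A_i\cup B_i$. Then
$A=\bigcup_iA_i$ and $B=\bigcup_iB_i$ are complementary bases. For
$S\subseteq V$, write $a_i=|S\cap A_i|$ and $b_i=|S\cap B_i|$, with $a_{-1}=m$
and $b_{L+1}=0$. Given $p,q>0$, let $\phi(0)=0$ and $\phi(b)=1+p(b-1)$ for
$b\ge1$, and define
\[
h(S)=\sum_{i=0}^{L}\Bigl[q^ia_i
+q^{i-1}\Bigl(1+(q-1)\frac{a_{i-1}}m\Bigr)\phi(b_i)\Bigr].
\]
The derivative of $h$ at $S$ is $q^ix_i$ for an element of $A_i\setminus S$,
and $q^{i-1}y_iz_i$ for an element of $B_i\setminus S$, where
\[
x_i=1+(q-1)\frac{\phi(b_{i+1})}m,\qquad
y_i=1+(q-1)\frac{a_{i-1}}m,\qquad
z_i=\begin{cases}1,&b_i=0,\\ p,&b_i\ge1.\end{cases}
\]

Suppose that $S$ consists of $A_0,\ldots,A_{i-1}$ and a proper subset of $A_i$.
The elements of the earlier sets $B_k$ cannot be added. The remaining elements
of $A_i\cup B_i$ have derivative $q^i$. The elements of later sets have
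derivative at least $q^i$ if $q\ge1$, and at most $q^i$ if $q\le1$. Hence
adding $A_0,\ldots,A_L$ in order is a run of greedy minimization of $h$ if
$q\ge1$, and of greedy maximization if $q\le1$. Moreover, $h(\emptyset)=0$, and
as $m,L\to\infty$,
\begin{equation}\label{eq:limit}
\frac{h(B)}{h(A)}
=\frac{\phi(m)}m\cdot\frac{1+\sum_{i=0}^{L-1}q^i}{\sum_{i=0}^{L}q^i}
\longrightarrow
\begin{cases}p/q,&q\ge1,\\ p(2-q),&q\le1.\end{cases}
\end{equation}

For the forward algorithm, take $p=1-\alpha$, $q=1/\gamma$ and $f=h$. Here
$\phi(b)\le m$ for $b\le m$. As $S$ grows, $x_i$ and $y_i$ increase within
$[1,1/\gamma]$, and $z_i$ decreases within $[1-\alpha,1]$. So $f$ is increasing
and satisfies \eqref{eq:gamma} and \eqref{eq:alpha}. Algorithm~\ref{alg:fwd}
may return $A$, whereas $f(S^*)\le h(B)$. The limit in \eqref{eq:limit} is
$\gamma(1-\alpha)$, as required.

For the reverse algorithm, take $p=1/(1-\alpha)$,
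$q=1-(1-\gamma)(1-\alpha)\in[\gamma,1]$ and $f(S)=-h(V\setminus S)$. For
$j\notin S$, the derivative $\rho_j(S)$ is that of $h$ at
$V\setminus(S\cup j)$. Here $\phi(b)\le pm$ for $b\le m$, and
$(1-q)p=1-\gamma$. As $S$ grows, the argument of $h$ shrinks, so $x_i$ and
$y_i$ increase within $[\gamma,1]$, and $z_i$ decreases within
$[1,1/(1-\alpha)]$. Again $f$ is increasing and satisfies \eqref{eq:gamma} and
\eqref{eq:alpha}. In this matroid, $X$ contains a base exactly when
$V\setminus X\in\F$, so Algorithm~\ref{alg:rev} selects the removed elements by
greedy maximization of $h$. It may therefore remove $A$, which gives
$f(V)-f(\Sr)=h(A)$, whereas $f(V)-f(S^*)\ge f(V)-f(A)=h(B)$. The limit in
\eqref{eq:limit} is $[1+(1-\gamma)(1-\alpha)]/(1-\alpha)$, as required.
\end{proof}

\end{document}
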